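# Provably Efficient Reinforcement Learning When Every Representation Is Wrong Somewhere

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with several representations should be able to rely on each one only where it is accurate. The existing theory of representation selection does not cover this situation, because it needs a representation that is accurate everywhere. We study linear Markov decision processes in which, at each state-action pair, up to $f$ of the given $d$-dimensional representations are arbitrarily wrong. The wrong ones are unknown and vary from pair to pair. We show that $2f+1$ representations are necessary and sufficient for learning. For fixed $f$ and any fixed $\alpha>0$, our algorithm ReVote-UCB runs in polynomial time without an optimization oracle and has regret $\tilde O(K^{1/2+\alpha})$ over $K$ episodes. Given a lower bound on the sub-optimality gap, its regret is constant, with no coverage assumption. Its offline counterpart, ReVote-LCB, needs only single-policy coverage. We also determine the price of faults up to one factor of $d$: with bounded predictions, the worst-case sample complexity at fixed accuracy and horizon lies between $\Omega(d^{f+1})$ and $\tilde O(d^{f+2})$.

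## 1 Introduction

Guarantees for reinforcement learning (RL) in large state spaces rest on a *representation*, a feature map in which the dynamics are simple. An agent often has several candidates, produced by different sensors or pretrained networks, and each of them fails somewhere. A camera fails in the dark and a lidar fails in fog. The failures are rarely labeled.

Zhang et al. (2023) take sensors of varying reliability as their motivation, and propose to use different representations at different state-action pairs. Their theory, like that of Papini et al. (2021b), requires every candidate to be exact at every pair. Selection can then speed up exploration, but any single candidate already suffices for learning. Work on representation learning (Agarwal et al., 2020; Uehara et al., 2022) allows wrong candidates, but it still needs one that is right everywhere. This leaves the motivating question open:

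*Can an agent learn efficiently when every representation is wrong somewhere, and it is not told where?*

We show that it can, provided that a majority of the representations is accurate at each pair. We assume nothing about the regions where they fail. Every representation may be wrong on a constant fraction of the data, and every sample may contain wrong representations.

The difficulty is that voting needs trained models, while training needs to know which samples each model should ignore. We avoid this circularity by never fitting the individual models. Instead, we construct a polynomial whose sign tells whether a guess lies above or below the majority prediction. We then obtain confidence intervals from the mere existence of this polynomial. Our contributions are as follows.

- For online RL with $2f+1$ representations, ReVote-UCB has regret $\tilde O(d^{O((f+1)/\alpha)}H^2K^{1/2+\alpha})$, and constant regret when a lower bound on the gap is known. It uses only linear algebra and one-dimensional searches. Its regret does not depend on the numbers of states and actions.
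- For offline RL, ReVote-LCB attains the rate $K^{-1/2+\alpha}$ in polynomial time under single-policy coverage.
- With $2f$ representations, learning is impossible. With $2f+1$, the worst-case sample complexity grows as $d^{f+O(1)}$, so each tolerated fault costs one more power of the dimension.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|z\|_A=(z^\top Az)^{1/2}$. The Loewner order is $\preceq$, the $m$-fold tensor power is $z^{\otimes m}$, and $\mathbf e_i$ is a standard basis vector. The letters $c,C$ denote positive constants that depend only on $f$ and $\alpha$ and may change from line to line. The notation $\tilde O$ hides such constants and logarithmic factors.

## 2 Related Works

Papini et al. (2021a,b) and Zhang et al. (2023) obtain constant regret by selecting among exact representations under coverage conditions. Zhang et al. (2024) obtain constant regret without coverage for a single, uniformly accurate representation. Tirinzoni et al. (2022) allow wrong candidates in bandits when one candidate is exact. Other forms of robustness require the error to be small on average under every policy (Li and Yang, 2023), or charge for the total corruption (Wei et al., 2022). In our setting the average error of each representation can be a constant, and its total corruption can be linear in $K$.

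When the accurate representations are exact, our model is a low-rank MDP with unknown features. General methods for such MDPs (Jiang et al., 2017; Agarwal et al., 2020; Uehara et al., 2022; Mhammedi et al., 2023) find near-optimal policies from a number of samples polynomial in the rank, the log-size of a hypothesis class and the number of actions. They optimize over that class, which is nonconvex here, and they do not give constant regret. Golowich et al. (2024) give an oracle-free algorithm for sparse linear MDPs, where one unknown set of features is correct everywhere. To our knowledge, no polynomial-time algorithm was known for the setting of this paper.

Several of our ingredients come from elsewhere. The threshold $2f+1$ is classical in sensor fusion with a *known* model (Marzullo, 1990; Fawzi et al., 2014). Vidal et al. (2005) multiply linear constraints to eliminate an unknown assignment of samples to models. Marx et al. (2021) recover a function from moments of its graph by minimizing a Christoffel–Darboux polynomial. Noisy labels do not supply such moments, so we combine this idea with defensive forecasting (Vovk et al., 2005) and uncertainty weights (He et al., 2022). We also use blossoms (Ramshaw, 1989), the counting argument of Russo and Van Roy (2013), and the clipping idea of Simchowitz and Jamieson (2019). The new steps are the sign certificate (Lemma A.1) and its use to turn calibrated forecasts into pointwise confidence intervals (Lemmas A.3–A.5).

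## 3 Preliminaries

We consider an episodic MDP with a countable state space $\mathcal S$, a finite action space $\mathcal A$ and horizon $H$. The transition kernels $\mathbb P_h$ are unknown. As in Zhang et al. (2023), the rewards $r_h(s,a)\in[0,1]$ are known. We write $x=(s,a)$ and $[\mathbb P_hV](x)=\mathbb E_{s'\sim\mathbb P_h(\cdot|x)}V(s')$. The value functions of a policy $\pi$ and of an optimal policy $\pi^*$ satisfy

$$Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi,\qquad Q_h^*=r_h+\mathbb P_hV^*_{h+1},$$

where $V_h^\pi(s)=Q_h^\pi(s,\pi_h(s))$, $V_h^*(s)=\max_aQ_h^*(s,a)$, and all values at step $H+1$ are zero.

In episode $k$ the agent plays a policy $\pi^k$ and visits the pairs $x_h^k$. Its regret is

$$\mathrm{Regret}(K)=\sum_{k\le K}\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).$$

We put $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\mathrm{gap}_{\min}$ be the infimum of its positive values.

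**Definition 3.1 (Faulty class).** Let $\Phi=\{\phi_1,\dots,\phi_N\}$ be known maps from $\mathcal S\times\mathcal A$ to the unit ball of $\mathbb R^d$. The class is *$(f,\zeta)$-faulty* if there are unknown $\mathbb R^d$-valued measures $\mu_{h,i}$ on $\mathcal S$ with two properties.

1. $\|\int V\,d\mu_{h,i}\|_2\le\sqrt d$ for all $V:\mathcal S\to[0,1]$.
2. For each $(h,x)$, all but at most $f$ indices $i$ are *accurate*, meaning that

$$\Big|[\mathbb P_hV](x)-\Big\langle\phi_i(x),\int V\,d\mu_{h,i}\Big\rangle\Big|\le\zeta\qquad\text{for all }V:\mathcal S\to[0,1].$$

**Remark 3.2.** When $f=\zeta=0$, each $\phi_i$ makes the MDP linear (Jin et al., 2020). Up to normalization, this case contains the admissible classes of Zhang et al. (2023). For an example with $f=1$, take a linear MDP and split its state-action pairs into three arbitrary sets. Let sensor $i$ report an arbitrary vector on the $i$-th set, and an unknown rotation of the true feature elsewhere.

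**Remark 3.3.** A subset of an $(f,\zeta)$-faulty class is $(f,\zeta)$-faulty. In all upper bounds we therefore keep exactly $N=2f+1$ representations.

**Remark 3.4.** The majority value is not a polynomial in the individual predictions. Suppose a polynomial in $(u_1,u_2,u_3)$ returned the common value whenever two inputs agree. It would vanish on the three coordinate axes, so its gradient at zero would vanish. Yet it would equal $t$ at $(t,t,t)$. Our algorithm therefore uses polynomials to *test* a proposed value.

## 4 Faulty Representations in Online RL

### 4.1 ReVote-UCB Algorithm

Fix $\alpha\in(0,1/4]$. Let $m$ be the smallest odd integer with $m\ge N/\alpha$, and put

$$q=m-2f,\qquad D=(Nd+1)^m,\qquad R=H\sqrt d .$$

Given a step $h$ and a function $V:\mathcal S\to[0,H]$, we want confidence intervals for $g=[\mathbb P_hV]/R$. We lift a pair $x$ *together with a guess $y$* to

$$\xi(x,y)=(N+1)^{-m/2}\big(\phi_1(x),\dots,\phi_N(x),y\big)^{\otimes m}\in\mathbb R^D .$$

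This vector has norm at most one for $y\in[0,1]$.

Lemma A.1 gives a computable constant $\kappa=\kappa(f,m)\ge1$ and an unknown vector $\omega$ with the following property. Up to an error $\zeta$, the number $\langle\omega,\xi(x,y)\rangle$ has the sign of $g(x)-y$, and its size lies between $(|g(x)-y|/\kappa)^m$ and $|g(x)-y|^q$.

Algorithm 1 uses this fact in two stages. It first produces forecasts $\hat y_t$ whose residuals are nearly uncorrelated with every linear function of $\xi(x_t,\hat y_t)$. The function given by $\omega$ has the sign of the mean residual, so no cancellation can occur and the forecasts must be accurate. It then uses the fact that $\omega$ is nearly orthogonal to the lifted data. If $\xi(x,y)$ is well covered by those data, $y$ must be close to $g(x)$.

The algorithm has a capacity $n$ and a confidence level $\delta$. They determine

$$\beta=2D^2\log(3DHn^{2m+1}/\delta),\qquad\gamma=\frac1{24\sqrt\beta},\qquad\nu=n^{-m},\qquad Y=\{0,\tfrac1n,\dots,1\}.$$

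---

**Algorithm 1: Interval$(\mathcal D,V)$**, where $\mathcal D=((x_t,s_t'))_{t\le T}$ and $T\le n$

1. Set $\Lambda_0=I$, $b_0=0$ and $y_t=V(s_t')/R$.
2. For $t=1,\dots,T$:
   - Let $S_t(y)=b_{t-1}^\top\Lambda_{t-1}^{-1}\xi(x_t,y)$. If $S_t(0)\le0$, set $\hat y_t=0$. Otherwise, if $S_t(1)\ge0$, set $\hat y_t=1$. Otherwise, find $\hat y_t\in[0,1]$ with $|S_t(\hat y_t)|\le\nu/n$ by bisection.
   - Set $\sigma_t=\max\{\|\xi(x_t,\hat y_t)\|_{\Lambda_{t-1}^{-1}},\nu\}$ and $z_t=\gamma\sigma_t^{1/q-1}\xi(x_t,\hat y_t)$.
   - Update $\Lambda_t=\Lambda_{t-1}+z_tz_t^\top$ and $b_t=b_{t-1}+(y_t-\hat y_t)z_t$.
   - Set $\tau_t=\sigma_t^{1/m}$ and $I_t=[\hat y_t-2\kappa\tau_t,\hat y_t+2\kappa\tau_t]\cap[0,1]$. Let $y_{t,0},\dots,y_{t,m}$ be equally spaced in $I_t$, endpoints included.
3. Set $\Sigma=I+\sum_{t\le T}\tau_t^{4-2q}\sum_{j=0}^m\xi(x_t,y_{t,j})\xi(x_t,y_{t,j})^\top$.
4. Round each entry of $\Sigma^{-1}$ to the nearest multiple of $\nu^2/D$ and add $\nu^2I$. Call the result $A$.
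5. Set $\Gamma(x,y)=12\kappa^2\beta^{1/m}\big(\|\xi(x,y)\|_A^{1/m}+1/n\big)$ and return

$$g^+(x)=\min_{y\in Y}\{y+\Gamma(x,y)\},\qquad g^-(x)=\max_{y\in Y}\{y-\Gamma(x,y)\}.$$

---

The *width* of the output is $\mathrm{wid}(x)=\min\{H,R(g^+(x)-g^-(x))\}$. Algorithm 2 places these intervals inside optimistic value iteration, and stores a transition only when its width is large.

---

**Algorithm 2: Representation Voting with Upper Confidence Bound (ReVote-UCB)**, with tolerance $\varepsilon$

Start with empty lists $\mathcal D_1,\dots,\mathcal D_H$. In each episode $k$:

1. Set $V_{H+1}^k=0$. For $h=H,\dots,1$, call Interval$(\mathcal D_h,V_{h+1}^k)$, denote its width by $\mathrm{wid}_h^k$, and set
$$Q_h^k=\min\{H,r_h+Rg^+\},\qquad V_h^k(s)=\max_aQ_h^k(s,a).$$
2. Play the greedy policy $\pi^k$ of $Q^k$.
3. For each $h$ with $\mathrm{wid}_h^k(x_h^k)>\varepsilon$ and $|\mathcal D_h|<n$, append $(x_h^k,s_{h+1}^k)$ to $\mathcal D_h$.

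---

### 4.2 Regret Bounds

**Theorem 4.1.** Let $\varepsilon,\delta\in(0,1)$. Let $n$ be the least positive integer with $n>C_*d^2\beta^4(H/\varepsilon)^4$, where $C_*$ is a sufficiently large constant depending on $f$ and $\alpha$. Suppose that $\Phi$ is $(f,\zeta)$-faulty, $|\Phi|\ge2f+1$ and $\zeta\le n^{-m-1}$. Put

$$\iota=C\,d^{8m+2}\log^4\!\big(2dH/(\varepsilon\delta)\big).$$

With probability at least $1-3\delta$, ReVote-UCB satisfies, for all $K$,

$$\mathrm{Regret}(K)\le\iota H^2K^{1/2+\alpha}+\varepsilon HK.\tag{4.1}$$

If moreover $\varepsilon\le\mathrm{gap}_{\min}/(2H)$, then on the same event, for all $K$,

$$\mathrm{Regret}(K)\le\iota H^2\big(H^2/\mathrm{gap}_{\min}\big)^{1+8\alpha}.\tag{4.2}$$

Each episode takes $\mathrm{poly}(\iota,H,|\mathcal A|,1/\varepsilon)$ arithmetic operations, root extractions and evaluations of the features and rewards.

**Remark 4.2.** Taking $\varepsilon=1/K$ gives regret $\tilde O(d^{8m+2}H^2K^{1/2+\alpha})$ without any gap assumption. The bound (4.2) does not depend on $K$, and it depends only logarithmically on the lower bound used for the gap. Unlike the constant regret bounds of Zhang et al. (2023) and Papini et al. (2021b), it needs no exact representation, no coverage condition and no unique optimal policy. For $f=0$, their bounds have better dependence on $d$ and the gap.

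**Remark 4.3.** Since $n\le\iota(H/\varepsilon)^4$, the accurate representations may have an inverse-polynomial error $\zeta$. The result therefore does not rely on exact agreement.

## 5 Faulty Representations in Offline RL

### 5.1 ReVote-LCB Algorithm

The learner now receives $K\ge2$ trajectories, and $\mathcal D_h$ lists all their transitions at step $h$. Set $n=K$, $\delta=1/K$ and $V_{H+1}=0$. For $h=H,\dots,1$, ReVote-LCB calls Interval$(\mathcal D_h,V_{h+1})$ and sets

$$Q_h=\max\{0,\min\{H,r_h+Rg^-\}\},\qquad V_h(s)=\max_aQ_h(s,a).$$

It returns the greedy policy $\pi$. This is the pessimistic value iteration of Jin, Yang and Wang (2021), run with our intervals.

### 5.2 Sample Complexity

**Assumption 5.1.** The trajectories are drawn independently from one behavior policy $\hat\pi$. For all $h$ and $x$, the occupancy measures satisfy $d_h^{\pi^*}(x)\le C_{\rm cov}\,d_h^{\hat\pi}(x)$.

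**Theorem 5.2.** Suppose that $\Phi$ is $(f,\zeta)$-faulty, $|\Phi|\ge2f+1$ and $\zeta\le K^{-m-1}$. Under Assumption 5.1, ReVote-LCB takes $\mathrm{poly}(D,H,|\mathcal A|,K)$ operations, and

$$\mathbb E\big[V_1^*(s_1)-V_1^\pi(s_1)\big]\le C\,d^{4m+1/2}H^2\log^2(2dHK)\Big(\frac{C_{\rm cov}}K\Big)^{1/2-\alpha}.$$

The expectation is over the data and the initial state.

## 6 The Price of a Fault

We next show that both the threshold $2f+1$ and a factor $d^{\Omega(f)}$ are unavoidable. We say that a class has *bounded predictions* if $|\langle\phi_i(x),\int V\,d\mu_{h,i}\rangle|\le1$ for all $i,h,x$ and $V:\mathcal S\to[0,1]$. This holds whenever each representation predicts some probability distribution, right or wrong.

**Theorem 6.1.** The following statements hold for MDPs with $H=2$ and $(f,0)$-faulty classes of size $N$ with bounded predictions. In (b) and (c), $N\ge2f+1$ and $d=\ell+1$ for a prime $\ell\ge N$.

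(a) If $N\le2f$, then for every $K$, every algorithm has expected regret at least $K/4$ on some instance with $d=1$ and two actions.

(b) For every $K$, every algorithm has expected regret at least $\frac1{30}\min\{K,\sqrt{\ell^{f+1}K}\}$ on some instance with a fixed initial state.

(c) Suppose an algorithm achieves $\sup_K\mathrm{Regret}(K)\le B$ with probability at least $0.9$ on every instance with two actions and $\mathrm{gap}_{\min}=1/4$. Then $B\ge\ell^{f+1}/5$.

If computation is ignored, the exponent $f+1$ is attained up to one additional factor of $d$.

**Theorem 6.2.** Suppose that $\Phi$ is $(f,0)$-faulty with bounded predictions, $|\Phi|\ge2f+1$, and the initial state is fixed. There is an algorithm with

$$\frac{\mathbb E\,\mathrm{Regret}(K)}K\le CH^2\left(\frac{Hd^{f+2}\log^2(2dHK)}K\right)^{1/(2f+2)}.$$

**Remark 6.3.** Fix $f$, $H=2$ and a target average regret below $1/30$. By Theorems 6.1(b) and 6.2, the worst-case number of episodes needed lies between $\Omega(d^{f+1})$ and $\tilde O(d^{f+2})$. Part (b) uses many actions. Part (c) shows that constant regret costs $d^{f+1}$ even with two actions.

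## 7 Conclusion and Future Work

Efficient RL does not need a globally correct representation. A correct majority at each state-action pair suffices for polynomial-time learning, both online and offline.

Two quantitative gaps remain. We do not know whether regret $d^{O(f+1)}\mathrm{poly}(H)\,\tilde O(\sqrt K)$ is attainable, since our degree $m$ grows as $\alpha\to0$. Also, the exponent of $d$ in Theorem 4.1 is a large constant multiple of the one in Theorem 6.2. Reducing it would be the first step toward a practical algorithm.

## Appendix A. Proof of Theorem 4.1

We state the key lemmas here and prove them in Appendix B. They apply to both algorithms. Throughout, $\zeta\le n^{-m-1}$. For a call Interval$(\mathcal D_h,V)$ we write

$$g=\frac{[\mathbb P_hV]}R,\qquad\theta_i=\frac1R\int V\,d\mu_{h,i}.$$

Then $g$ takes values in $[0,1]$ and $\|\theta_i\|_2\le1$. At each $x$, at least $f+1$ indices satisfy $|\langle\phi_i(x),\theta_i\rangle-g(x)|\le\zeta$.

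Put $\rho=2/(1-2\alpha)\in(2,4]$. Our choice of $m$ gives

$$m\ge q\ge5,\qquad\frac{2m}q\le4,\qquad\frac{2m^2}{q(q-2)}\le\rho .\tag{A.1}$$

The last inequality holds because $q(q-2)/m^2\ge1-(4f+2)/m\ge1-2\alpha$.

The first lemma provides the sign certificate.

**Lemma A.1.** There is a computable constant $\kappa=\kappa(f,m)\ge1$ with the following property. For each $h$ and $V$, there are $\omega\in\mathbb R^D$ with $\|\omega\|_2\le1/2$ and a function $w$ such that, for all $x$ and $y\in[0,1]$, with $v=g(x)-y$,

$$|\langle\omega,\xi(x,y)\rangle-w(x,y)|\le\zeta,\qquad v\,w(x,y)\ge0,\qquad(|v|/\kappa)^m\le|w(x,y)|\le|v|^q .$$

Next we define a good event on which the noise is controlled.

**Lemma A.2.** Let $\mathcal E$ be the event that, in every call and for every $t\le T$,

$$\Big\|\sum_{j\le t}(y_j-g(x_j))z_j\Big\|_{\Lambda_t^{-1}}^2\le\beta .$$

Then $\Pr(\mathcal E)\ge1-\delta$.

On this event the error bars of the forecasts are valid, and most of them are short.

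**Lemma A.3.** On $\mathcal E$, every call satisfies $g(x_t)\in I_t$ for all $t$, and $\sum_t\tau_t^{2m/q}\le1153\beta^2$.

Validity then extends to all state-action pairs.

**Lemma A.4.** On $\mathcal E$, every call satisfies $g^-\le g\le g^+$ everywhere.

The matrix $\Sigma$ depends on $V$, which changes between episodes. To bound the widths we use a feature that does not depend on $V$. Fix an accurate index $i(x)$ for each $x$ at step $h$, and define

$$\psi(x)=(N+2)^{-m/2}\big(\phi_1(x),\dots,\phi_N(x),\ \mathbf e_{i(x)}\otimes\phi_{i(x)}(x),\ 1\big)^{\otimes m}.\tag{A.2}$$

It has norm at most one and dimension at most $2^mD$. It appears only in the analysis.

For $\lambda\in[1/n,1]$, let $L_\lambda=\lfloor1153\beta^2\lambda^{-\rho}\rfloor$. We say that $x$ is *$\lambda$-covered* by $x_1,\dots,x_T$ if

$$\psi(x)\psi(x)^\top\preceq\lambda^{2m}I+\sum_{t\in[T]\setminus O}\psi(x_t)\psi(x_t)^\top\qquad\text{for every }O\subseteq[T]\text{ with }|O|\le L_\lambda .$$

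**Lemma A.5.** There is $R'=CR\beta^{1/m}\ge H$ such that the following holds on $\mathcal E$. If $x$ is $\lambda$-covered by the pairs passed to a call, then $\mathrm{wid}(x)\le R'\lambda$.

**Lemma A.6.** In any sequence of at most $n$ pairs, at most $C\beta^3\lambda^{-\rho}$ are not $\lambda$-covered by their predecessors.

With these lemmas we can prove the theorem.

**Proof of Theorem 4.1.** We work on $\mathcal E$.

*Counting large widths.* Fix $h$ and $u\in[\varepsilon,R']$. Since $n\ge R'/\varepsilon$, we may apply Lemmas A.5 and A.6 with $\lambda=u/R'$. They show that at most $C\beta^3(R'/u)^\rho$ stored pairs had width greater than $u$ when they were stored. For $u=\varepsilon$ this number is less than $n$, by the choice of $C_*$. So the capacity is never reached, and every visit with width greater than $\varepsilon$ is stored. Widths never exceed $R'$, so

$$\#\{k\ge1:\mathrm{wid}_h^k(x_h^k)>u\}\le C\beta^3(R'/u)^\rho\qquad\text{for all }u\ge\varepsilon .$$

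Let $Z_k(u)=\sum_h\mathrm{wid}_h^k(x_h^k)\,\mathbf 1\{\mathrm{wid}_h^k(x_h^k)>u\}$. Integrating the last bound gives

$$\sum_{k\ge1}Z_k(u)\le CH\beta^3R'^{\rho}u^{1-\rho}\qquad(u\ge\varepsilon).\tag{A.3}$$

*Concentration.* Let $\mathbb E_k$ denote expectation given the earlier episodes and $s_1^k$. We have $Z_k(u)\in[0,H^2]$, and $e^{-z}\le1-z/2$ on $[0,1]$. Hence $\exp\big(H^{-2}\sum_{k\le K}(\frac12\mathbb E_kZ_k(u)-Z_k(u))\big)$ is a supermartingale. For fixed $u$, Ville's inequality gives, with probability at least $1-\delta$,

$$\sum_{k\le K}\mathbb E_kZ_k(u)\le2\sum_{k\le K}Z_k(u)+2H^2\log(1/\delta)\qquad\text{for all }K.\tag{A.4}$$

We use this for $u=\varepsilon$ and $u=\mathrm{gap}_{\min}/(2H)$.

*Optimism.* Lemma A.4 and backward induction give $Q_h^k\ge Q_h^*$. The same lemma gives $Q_h^k-r_h-\mathbb P_hV_{h+1}^k\le\mathrm{wid}_h^k$. Unrolling along $\pi^k$, we get for all $h$ and $s$

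$$(V_h^*-V_h^{\pi^k})(s)\le(V_h^k-V_h^{\pi^k})(s)\le\mathbb E_{\pi^k}\Big[\sum_{h'\ge h}\mathrm{wid}_{h'}^k(x_{h'})\Bigm|s_h=s\Big].\tag{A.5}$$

*Proof of (4.1).* By (A.5), the regret of episode $k$ is at most $\varepsilon H+\mathbb E_kZ_k(\varepsilon)$. For every $u>0$, applying (A.3) at $\max\{u,\varepsilon\}$ gives

$$\sum_{k\le K}Z_k(\varepsilon)\le HKu+CH\beta^3R'^\rho u^{1-\rho}.$$

With $u=R'(\beta^3/K)^{1/\rho}$, the right side is at most $CH^2\sqrt d\,\beta^2K^{1/2+\alpha}$. The choice of $n$ gives $\beta\le Cd^{2m}\log(2dH/(\varepsilon\delta))$. Now (A.4) yields (4.1).

*Proof of (4.2).* Put $u=\mathrm{gap}_{\min}/(2H)$. Suppose that $\pi^k$ takes an action with positive gap at $(h,s)$. Then the left side of (A.5) is at least $\mathrm{gap}_{\min}$, while widths of size at most $u$ contribute at most $\mathrm{gap}_{\min}/2$ to the right side. Therefore

$$(V_h^*-V_h^{\pi^k})(s)\le2\,\mathbb E_{\pi^k}\Big[\sum_{h'\ge h}\mathrm{wid}_{h'}^k(x_{h'})\,\mathbf 1\{\mathrm{wid}_{h'}^k(x_{h'})>u\}\Bigm|s_h=s\Big].$$

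The regret of episode $k$ equals $\mathbb E_k\sum_h\mathrm{gap}_h(x_h^k)$. This is the expectation of $(V_h^*-V_h^{\pi^k})(s_h^k)$ at the first step $h$ with a positive gap, counted as zero if there is none. So the regret of episode $k$ is at most $2\,\mathbb E_kZ_k(u)$. By (A.3) and (A.4),

$$\mathrm{Regret}(K)\le Cd^2\beta^4H^2(H^2/\mathrm{gap}_{\min})^{\rho-1}.$$

Since $\rho-1\le1+8\alpha$, this proves (4.2).

*Running time.* Each $S_t$ is $mn^{m+1}$-Lipschitz on $[0,1]$, so bisection takes $O(m\log n)$ steps. Given $A$, evaluating a value function at one state takes $O(|\mathcal A|nD^2)$ operations. An episode needs $O(Hn)$ such evaluations, bisections and operations on $D\times D$ matrices. ∎

## Appendix B. Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

We first need an algebraic fact.

**Lemma B.1.** Let $N=2f+1$ and let $m\ge N$ be odd. There is a real homogeneous polynomial $W$ of degree $m$ in $N$ variables with the following property. Whenever at least $f+1$ coordinates of $u\in[-2,2]^N$ equal $v$,

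$$v\,W(u)\ge0,\qquad c|v|^m\le|W(u)|\le C|v|^{m-2f}.$$

**Proof.** Let $E_j$ be the $j$-th elementary symmetric polynomial in $N$ variables, and write $(t)_j=t(t-1)\cdots(t-j+1)$. The *blossom* of a polynomial $G(z)=\sum_{j\le N}G_jz^j$ is

$$\mathcal B[G](u)=\sum_jG_j\,E_j(u)\Big/\binom Nj .$$

It is the unique symmetric multi-affine polynomial with $\mathcal B[G](z,\dots,z)=G(z)$. For every real $v$,

$$\mathcal B[G](u)=\sum_{j=0}^NG^{(j)}(v)\,\frac{E_j(u-v\mathbf 1)}{(N)_j}.\tag{B.1}$$

Indeed, the right side is symmetric and multi-affine in $u$, and on the diagonal it is the Taylor expansion of $G$ at $v$.

Let $\chi_u(z)=\prod_i(z-u_i)$. For $l\ge0$, let $G_{l,u}$ be the remainder of $z^l$ on division by $\chi_u$, and define

$$B_l(u)=\mathcal B[G_{l,u}](u).$$

Since $\chi_u$ is monic in $z$ and homogeneous in $(z,u)$, the function $B_l$ is a homogeneous polynomial of degree $l$ in $u$.

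Suppose that at least $f+1$ coordinates of $u$ equal $v\ne0$. This has two consequences.

- The vector $u-v\mathbf 1$ has at most $f$ nonzero coordinates, so the terms with $j>f$ in (B.1) vanish.
- The polynomial $(z-v)^{f+1}$ divides $\chi_u$, so $G_{l,u}$ and $z^l$ have the same derivatives at $v$ up to order $f$.

Hence, for every $l\ge0$,

$$B_l(u)=v^lF(l),\qquad\text{where}\quad F(t)=\sum_{j=0}^f(t)_j\,v^{-j}\,\frac{E_j(u-v\mathbf 1)}{(N)_j}.$$

Here $F$ is a real polynomial of degree at most $f$, and $F(0)=1$.

Put $t_j=m/2+j\sqrt{-1}$ for $j=0,\dots,f$. By Lagrange interpolation, there are real numbers $c_0,\dots,c_{2f}$, depending only on $f$ and $m$, such that every real polynomial $\Pi$ of degree at most $2f$ satisfies

$$\sum_{l=0}^{2f}c_l\Pi(l)=\mathrm{Re}\sum_{j=0}^f\Pi(t_j).$$

Define $W=\sum_{l=0}^{2f}c_lB_lB_{m-l}$. Apply the identity to $\Pi(t)=F(t)F(m-t)$. Since $m-t_j=\overline{t_j}$, we obtain

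$$W(u)=v^m\sum_{j=0}^f|F(t_j)|^2 .$$

As $m$ is odd, $W(u)$ has the sign of $v$. The value $F(0)=1$ is a fixed linear combination of $F(t_0),\dots,F(t_f)$, so the sum is at least $c$. Also $|v^fF(t_j)|\le C$, which gives the upper bound.

If $v=0$, apply the last formula to $u+t\mathbf 1$ and let $t\to0$. This gives $W(u)=0$. ∎

**Proof of Lemma A.1.** Put $u_i=\langle\phi_i(x),\theta_i\rangle-y$. Let $\tilde u$ be obtained from $u$ by replacing each accurate coordinate with $v$. Both vectors lie in $[-2,2]^N$, and $\|u-\tilde u\|_\infty\le\zeta$.

Each $u_i$ is a linear form of norm at most $\sqrt2$ in $(\phi_1(x),\dots,\phi_N(x),y)$. So $W(u)=\langle\omega_0,\xi(x,y)\rangle$ for a vector $\omega_0$ that does not depend on $(x,y)$, with $\|\omega_0\|_2\le C$.

Set $\omega=c'\omega_0$ and $w(x,y)=c'W(\tilde u)$. Choose $c'=c'(f,m)>0$ so small that $\|\omega\|_2\le1/2$, that $|w|\le|v|^q$, and that $c'W$ is $1$-Lipschitz on $[-2,2]^N$ in the maximum norm. Lemma B.1 gives the sign condition and the lower bound, for a constant $\kappa$ that can be computed from its proof. ∎

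### B.2 Proof of Lemma A.2

We use the following result.

**Lemma B.2 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $z_t$ be predictable vectors and let $\eta_t$ be conditionally centered and $\frac12$-sub-Gaussian. Put $\Lambda_t=I+\sum_{j\le t}z_jz_j^\top$. With probability at least $1-\delta'$, for all $t$,

$$\Big\|\sum_{j\le t}\eta_jz_j\Big\|_{\Lambda_t^{-1}}^2\le\tfrac14\log\det\Lambda_t+\tfrac12\log(1/\delta').$$

**Proof of Lemma A.2.** The entries of $\Sigma^{-1}$ lie in $[-1,1]$, so $A$ takes at most $(3Dn^{2m})^{D^2}$ values. The function $V$ passed at step $h$ is zero or is determined by the matrix $A$ of step $h+1$. It therefore lies in a fixed class of at most that size.

Fix $h$ and a function $V$ in this class. Consider running the loop of Algorithm 1 on the transitions as they are stored, with labels $V(s_t')/R$. Both the decision to store a transition and its vector $z_t$ are determined before its next state is drawn. Its label lies in $[0,1]$ and has conditional mean $g(x_t)$. So Lemma B.2 applies, with the zero vector in episodes where nothing is stored. Since $\|z_t\|_2\le n^m$,

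$$\log\det\Lambda_t\le D\log(1+n^{2m+1})\le\beta.\tag{B.2}$$

Take $\delta'=\delta/\big(H(3Dn^{2m})^{D^2}\big)$, so that $\log(1/\delta')\le\beta$, and apply a union bound over $h$ and $V$. Every actual call coincides with a prefix of one of these runs. ∎

### B.3 Proof of Lemma A.3

Write $\xi_t=\xi(x_t,\hat y_t)$, $v_t=g(x_t)-\hat y_t$ and $w_t=w(x_t,\hat y_t)$.

*The radii are summable.* We have $\|z_t\|_{\Lambda_{t-1}^{-1}}\le\gamma\sigma_t^{1/q}\le1$, and the first inequality is an equality unless $\sigma_t=\nu$. The matrix determinant lemma and (B.2) give

$$\sum_t\|z_t\|_{\Lambda_{t-1}^{-1}}^2\le2\sum_t\log\big(1+\|z_t\|_{\Lambda_{t-1}^{-1}}^2\big)=2\log\det\Lambda_T\le2\beta.\tag{B.3}$$

Hence $\sum_t\tau_t^{2m/q}=\sum_t\sigma_t^{2/q}\le2\beta/\gamma^2+n\nu^{2/q}\le1153\beta^2$.

*The forecasts are calibrated.* In each of the three cases defining $\hat y_t$, we have $(y_t-\hat y_t)S_t(\hat y_t)\le\nu/n$. Also $\gamma\sigma_t^{1/q-1}\le1/\nu$. Therefore

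$$\|b_t\|_{\Lambda_t^{-1}}^2\le\|b_t\|_{\Lambda_{t-1}^{-1}}^2\le\|b_{t-1}\|_{\Lambda_{t-1}^{-1}}^2+\frac2n+\|z_t\|_{\Lambda_{t-1}^{-1}}^2 .$$

By (B.3), $\|b_t\|_{\Lambda_t^{-1}}^2\le4\beta$. On $\mathcal E$, subtracting the noise gives

$$\Big\|\sum_{j\le t}v_jz_j\Big\|_{\Lambda_t^{-1}}\le3\sqrt\beta.\tag{B.4}$$

*The certificate stays small.* We prove $\|\omega\|_{\Lambda_t}\le1$ by induction on $t$. It holds for $t=0$. Assume that it holds up to $t-1$. Then for every $j\le t$,

$$|w_j|\le\|\omega\|_{\Lambda_{j-1}}\|\xi_j\|_{\Lambda_{j-1}^{-1}}+\zeta\le2\sigma_j.\tag{B.5}$$

Write $\langle\omega,z_j\rangle=p_j+\eta_j$, where $p_j=\gamma\sigma_j^{1/q-1}w_j$ and $|\eta_j|\le\gamma\zeta/\nu\le\gamma/n$. By Lemma A.1 and (B.5),

$$v_jp_j\ge0,\qquad|p_j|=\gamma|w_j|^{1/q}\big(|w_j|/\sigma_j\big)^{1-1/q}\le2\gamma|v_j| .$$

So $p_j^2\le2\gamma v_jp_j$. Since $|v_j|\le1$,

$$\langle\omega,z_j\rangle^2\le4\gamma v_jp_j+2\eta_j^2\le4\gamma v_j\langle\omega,z_j\rangle+6\gamma^2/n .$$

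Sum over $j\le t$ and apply (B.4). With $X=\|\omega\|_{\Lambda_t}$,

$$X^2\le\tfrac14+6\gamma^2+12\gamma\sqrt\beta\,X\le\tfrac12+\tfrac12X .$$

Thus $X\le1$, which completes the induction.

Now (B.5) holds for all $j$. Lemma A.1 gives $|v_j|\le\kappa(2\sigma_j)^{1/m}\le2\kappa\tau_j$, so $g(x_j)\in I_j$. ∎

### B.4 Proof of Lemma A.4

Rounding changes $\Sigma^{-1}$ by at most $\nu^2/2$ in operator norm, so

$$\Sigma^{-1}\preceq A\preceq\Sigma^{-1}+2\nu^2I.\tag{B.6}$$

By Lemma A.3, $|g(x_t)-y_{t,j}|\le4\kappa\tau_t$. Also $\tau_t\in[1/n,1]$, so $\zeta\le\tau_t^q$. Lemma A.1 then gives $|\langle\omega,\xi(x_t,y_{t,j})\rangle|\le2(4\kappa\tau_t)^q$. Using (A.1) and Lemma A.3,

$$\|\omega\|_\Sigma^2\le1+4(m+1)(4\kappa)^{2q}\sum_t\tau_t^4\le4613(m+1)(4\kappa)^{2m}\beta^2\le(12\kappa)^{2m}\beta^2 .$$

For all $x$ and $y\in[0,1]$, Lemma A.1, the Cauchy–Schwarz inequality and (B.6) give

$$|g(x)-y|\le\kappa\big(\|\omega\|_\Sigma\|\xi(x,y)\|_A+\zeta\big)^{1/m}\le\Gamma(x,y).$$

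Optimizing over $y\in Y$ proves the claim. ∎

### B.5 Proof of Lemma A.5

Let $O=\{t:\tau_t>\lambda^{m/(q-2)}\}$. By Lemma A.3 and (A.1), $|O|\le L_\lambda$. By the definition of $O$,

$$1\le\lambda^{2m}\tau_t^{4-2q}\qquad\text{for }t\notin O.\tag{B.7}$$

Choose $y^\circ\in Y$ within $1/n$ of $g(x)$. Define

$$\bar g(x')=\langle\phi_{i(x')}(x'),\theta_{i(x')}\rangle+c^\circ,$$

where the constant $c^\circ$ is chosen so that $\bar g(x)=y^\circ$. Then $|c^\circ|\le2/n$, and $|\bar g-g|\le3/n$ everywhere.

The vector $(\phi_1(x'),\dots,\phi_N(x'),\bar g(x'))$ is a fixed linear image of the vector inside the tensor power in (A.2). The map has norm at most $C$. Taking tensor powers gives a matrix $M$ with $\|M\|_2\le C$ and

$$\xi(x',\bar g(x'))=M\psi(x')\qquad\text{for all }x' .$$

The interval $I_t$ contains $g(x_t)$ and has length $|I_t|\ge1/n$. So $\bar g(x_t)$ lies within distance $3|I_t|$ of $I_t$. The map $y\mapsto\xi(x_t,y)$ is a polynomial of degree at most $m$. Lagrange interpolation therefore writes $M\psi(x_t)$ as a combination of the vectors $\xi(x_t,y_{t,j})$, with coefficients bounded by $C$. By Cauchy–Schwarz,

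$$M\psi(x_t)\psi(x_t)^\top M^\top\preceq C\sum_{j=0}^m\xi(x_t,y_{t,j})\xi(x_t,y_{t,j})^\top .$$

Take the covering inequality for the set $O$, and multiply it by $M$ on the left and $M^\top$ on the right. Together with (B.7), this gives

$$\xi(x,y^\circ)\xi(x,y^\circ)^\top\preceq C\lambda^{2m}\Sigma .$$

Hence $\|\xi(x,y^\circ)\|_{\Sigma^{-1}}\le C\lambda^m$. By (B.6) and $\nu\le\lambda^m$, we also have $\|\xi(x,y^\circ)\|_A\le C\lambda^m$. Thus

$$g^+(x)-g^-(x)\le2\Gamma(x,y^\circ)\le C\beta^{1/m}\lambda .\qquad∎$$

### B.6 Proof of Lemma A.6

Keep $L_\lambda+1$ buckets, initially empty. For a bucket $J$, let $U_J=\lambda^{2m}I+\sum_{j\in J}\psi(x_j)\psi(x_j)^\top$. Process the pairs in order. If $\|\psi(x_t)\|_{U_J^{-1}}>1$ for some bucket $J$, put $t$ in one such bucket. Otherwise discard $t$.

A discarded pair satisfies $\psi(x_t)\psi(x_t)^\top\preceq U_J$ for every current bucket. Any set of at most $L_\lambda$ indices misses some bucket. So every discarded pair is $\lambda$-covered by its predecessors.

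Each insertion at least doubles $\det U_J$. A bucket therefore holds at most $2^mD\log_2(1+n\lambda^{-2m})\le C\beta$ indices. Multiplying by the number of buckets proves the lemma. ∎

## Appendix C. Proof of Theorem 5.2

On $\mathcal E$, Lemma A.4 and backward induction give $V_h\le V_h^\pi$ and

$$0\le r_h+\mathbb P_hV_{h+1}-Q_h\le\mathrm{wid}_h .$$

Since $V_h(s)\ge Q_h(s,\pi_h^*(s))$, unrolling along $\pi^*$ gives

$$\mathbb E_{s_1}(V_1^*-V_1^\pi)(s_1)\le\mathbb E_{s_1}(V_1^*-V_1)(s_1)\le\sum_h\mathbb E_{x\sim d_h^{\pi^*}}\mathrm{wid}_h(x).\tag{C.1}$$

Fix $h$ and $\lambda\in[1/K,1]$. Let $\mathcal U_t$ be the set of pairs that are not $\lambda$-covered by the first $t$ pairs in $\mathcal D_h$. Adding data preserves covering, so these sets decrease in $t$. By independence and Lemma A.6,

$$\mathbb E\,d_h^{\hat\pi}(\mathcal U_K)\le\frac1K\sum_{t=1}^K\Pr(x_t\in\mathcal U_{t-1})\le\frac{C\beta^3\lambda^{-\rho}}K .$$

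On $\mathcal E$, Lemma A.5 shows that $\{\mathrm{wid}_h>R'\lambda\}\subseteq\mathcal U_K$. Put $\lambda_1=(C_{\rm cov}\beta^3/K)^{1/\rho}\ge1/K$. Integrating over $\lambda$ and using Assumption 5.1,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbb E_{x\sim d_h^{\pi^*}}\mathrm{wid}_h(x)\big]\le R'\Big(\lambda_1+C\lambda_1^\rho\int_{\lambda_1}^\infty\lambda^{-\rho}\,d\lambda\Big)\le CR'\lambda_1 .$$

The complement of $\mathcal E$ contributes at most $H/K$ to the expected sub-optimality. Substituting into (C.1), with $1/\rho=1/2-\alpha$ and $\beta\le Cd^{2m}\log(2dHK)$, proves the bound. The running time follows as in Appendix A. ∎

## Appendix D. Proof of Theorem 6.1

All instances have two special states, *good* and *bad*. The reward is one in the good state and zero elsewhere. Every pair moves to one of these two states, and both steps use the same kernel.

**Part (a).** Let $\phi_i\equiv1$. Let $\lceil N/2\rceil$ of the measures be the point mass at the good state, and let the others be the point mass at the bad state. Since $\lceil N/2\rceil\le f$, this class is $(f,0)$-faulty for every deterministic kernel.

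Draw the initial state uniformly from $2K$ states. In each of them, let an independent uniformly random action lead to the good state, and let the other action lead to the bad state. In every episode, the initial state is new with probability at least $1/2$. The agent then errs with probability $1/2$. So the regret averaged over instances is at least $K/4$.

**A Reed–Solomon construction.** Let $\mathcal P$ be the set of the $M=\ell^{f+1}$ polynomials of degree at most $f$ over $\mathbb F_\ell$. Index the coordinates of $\mathbb R^d$ by $\mathbb F_\ell\cup\{\perp\}$. Fix $P^*\in\mathcal P$ and probabilities $p_0,p_1$.

- A pair *labeled* by $P\in\mathcal P$ has features $\phi_i=\mathbf e_{P(i)}$. It reaches the good state with probability $p_1$ if $P=P^*$, and with probability $p_0$ otherwise.
- An unlabeled pair has features $\phi_i=\mathbf e_\perp$. It reaches the good state with probability $1/2$.

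Let coordinate $j$ of $\mu_{h,i}$ be the distribution on the two special states whose mass on the good state is $p_1$ if $j=P^*(i)$, is $1/2$ if $j=\perp$, and is $p_0$ otherwise.

Representation $i$ can be wrong only at a label $P\ne P^*$ with $P(i)=P^*(i)$. For each such $P$ there are at most $f$ such indices, because $P-P^*$ has at most $f$ roots. So the class is $(f,0)$-faulty. Its features do not depend on $P^*$.

**Part (b).** Take one initial state whose $M$ actions carry the $M$ labels. Set $p_0=1/2$ and $p_1=1/2+\Delta$, where $\Delta=\frac14\min\{1,\sqrt{M/K}\}$. We follow the bandit argument of Auer et al. (2002).

Let $n_P$ count the plays of label $P$. Let $\mathbb E_P$ refer to the instance with $P^*=P$, and $\mathbb E_0$ to the instance with $p_1=p_0$. Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, the chain rule and Pinsker's inequality give

$$\mathbb E_Pn_P\le\mathbb E_0n_P+K\sqrt{2\Delta^2\,\mathbb E_0n_P}.$$

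The average of the right side over $P$ is at most $K/M+K\sqrt{2\Delta^2K/M}\le K(\frac12+\frac1{\sqrt8})$. So for some $P$ the expected regret is at least

$$\Delta K\Big(\frac12-\frac1{\sqrt8}\Big)\ge\frac1{30}\min\{K,\sqrt{MK}\}.$$

**Part (c).** Draw the initial state uniformly from $\mathcal P$. State $P$ has one unlabeled action and one action labeled $P$. Set $p_0=1/4$. The null instance has $p_1=1/4$, and the alternatives have $p_1=3/4$. All of them have $\mathrm{gap}_{\min}=1/4$.

In the null instance, with probability at least $0.9$ the agent plays labeled actions at most $4B$ times in total. So some label $P^*$ is never played with probability at least $0.9-4B/M$.

The alternative with this $P^*$ agrees with the null instance until that label is played. The probability of never playing it is therefore the same. On that event the regret is almost surely unbounded. Hence $0.9-4B/M\le0.1$, which gives $B\ge M/5$. ∎

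## Appendix E. Proof of Theorem 6.2

Divide the rewards by $H$, and let $\mathcal T_h$ denote the Bellman optimality operator. We run GOLF, whose guarantee we recall.

**Lemma E.1 (Jin, Liu and Miryoosefi, 2021, Lemmas 39 and 40).** Suppose that the initial state is fixed and total rewards lie in $[0,1]$. Let $\mathcal F=\prod_h\mathcal F_h$ be a class of $[0,1]$-valued functions with $Q^*\in\mathcal F$ and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. Let $\mathcal N$ be its sup-norm covering number at scale $1/K$. GOLF plays the greedy policies of functions $Q^k\in\mathcal F$ such that, with probability at least $1-\delta$, for all $k\le K$ and all $h$,

$$\max_aQ_1^k(s_1,a)\ge V_1^*(s_1),\qquad\sum_{t<k}(Q_h^k-\mathcal T_hQ_{h+1}^k)(x_h^t)^2\le\beta_0=O\big(\log(KH\mathcal N/\delta)\big).$$

**Proof of Theorem 6.2.** Let $\mathcal G$ consist of the functions $g:\mathcal S\times\mathcal A\to[0,1]$ for which there are $\theta_1,\dots,\theta_N$ of norm at most $\sqrt d$ with the following property. At every $x$, all the numbers $\langle\phi_i(x),\theta_i\rangle$ lie in $[-1,1]$, and at least $f+1$ of them equal $g(x)$. Put

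$$\mathcal F_h=\{r_h/H+g:\ g\in\mathcal G,\ g\le(H-h)/H\}.$$

Definition 3.1 and bounded predictions give $Q^*\in\mathcal F$ and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. Each $g$ is the median of its $N$ linear functions, so it is $1$-Lipschitz in its parameters. With $\delta=1/K$, we thus have $\beta_0\le CHd\log(2dHK)$.

Fix $h$ and $k$, and work on the event of Lemma E.1. Write

$$\mathrm{err}_h^k=Q_h^k-\mathcal T_hQ_{h+1}^k=g-\mathbb P_hV,$$

where $g\in\mathcal G$ has parameters $\theta_i$ and $V=\max_aQ_{h+1}^k(\cdot,a)$. Choose a set $J$ of $f+1$ indices with $\langle\phi_i(x_h^k),\theta_i\rangle=g(x_h^k)$, and define

$$\Pi(x)=\prod_{i\in J}\big(\langle\phi_i(x),\theta_i\rangle-[\mathbb P_hV](x)\big).$$

At $x_h^k$, this product equals $\mathrm{err}_h^k(x_h^k)^{f+1}$. At any $x$, at most $f$ indices disagree with $g(x)$, so some factor equals $\mathrm{err}_h^k(x)$. Hence $|\Pi(x)|\le2^f|\mathrm{err}_h^k(x)|$ everywhere.

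Let $\psi$ be the feature (A.2) with $m$ replaced by $f+1$. It has dimension at most $Cd^{f+1}$. Since $[\mathbb P_hV](x)=\langle\phi_{i(x)}(x),\int V\,d\mu_{h,i(x)}\rangle$, we can write $\Pi=\langle\omega,\psi\rangle$ with $\|\omega\|_2^2\le Cd^{f+1}$.

Put $U_k=d^{-f-1}I+\sum_{t<k}\psi(x_h^t)\psi(x_h^t)^\top$. Lemma E.1 gives $\|\omega\|_{U_k}^2\le C\beta_0$. By Cauchy–Schwarz and $|\mathrm{err}_h^k|\le1$,

$$|\mathrm{err}_h^k(x_h^k)|^{2f+2}\le C\beta_0\min\big\{1,\|\psi(x_h^k)\|_{U_k^{-1}}^2\big\}.$$

Summing over $k$ as in (B.3) yields

$$\sum_{k\le K}|\mathrm{err}_h^k(x_h^k)|^{2f+2}\le CHd^{f+2}\log^2(2dHK).\tag{E.1}$$

Whenever $Q^k$ is optimistic, unrolling along its greedy policy bounds the rescaled regret of episode $k$ by $\sum_h\mathbb E_k\,\mathrm{err}_h^k(x_h^k)$. The failure event has probability at most $1/K$, so it contributes $O(H)$ to the expected rescaled regret. Apply Hölder's inequality to (E.1), sum over $h$, and multiply by $H$ to undo the rescaling. This proves the theorem. ∎
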